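\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{requirement}{Requirement}
\newtheorem{remark}{Remark}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\BigO}{\mathcal{O}}
\newcommand{\Kopt}{K^{\star}}

\title{Gradient Bounds for Lipschitz Networks:\\ Width One Is the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The analysis of Clipless DP-SGD rests on a theorem of B\'ethune et al., which bounds the parameter gradient of a Lipschitz network and describes how the bound grows with depth. We give a short proof. The network is compared, operation by operation, with a linear network that has one neuron per layer. The output of the latter is a polynomial, with one monomial for the input and one for each bias. The triangle inequality over these monomials gives a single formula that covers all three depth regimes, and no Jacobian of the original network is needed. The comparison is attained, so it also settles which constants in the original statement are absolute. Two are not, and we give their correct dependence on the parameters.
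\end{abstract}

\section{Introduction}

Differentially private gradient descent adds noise in proportion to the largest gradient that one example can contribute. DP-SGD~\citep{abadi} limits this contribution by clipping. \citet{bethune} observed that clipping is unnecessary when the layers are Lipschitz constrained, because the gradient is then bounded in advance. Their main theorem, \emph{Bounded loss gradient for dense Lipschitz networks}, quantifies this bound. This paper proves it with one induction and the triangle inequality.

\paragraph{Lipschitz networks.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The parameters $\theta$ are viewed as one long vector.

\begin{definition}[Dense Lipschitz network]\label{def:net}
Let $T\geq 1$ and $S,U>0$. The network with parameters $\theta=(W_t,b_t)_{1\leq t\leq T+1}$ computes
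\begin{equation}\label{eq:net}
h_0=x,\qquad z_t=W_th_{t-1}+b_t,\qquad h_t=\sigma(z_t),\qquad f(\theta,x)=z_{T+1},
\end{equation}
where $\|W_t\|\leq U$ and $\sigma$ is $S$-Lipschitz. The widths are arbitrary, and $\sigma$ need not act coordinatewise. We set $\alpha=SU$.
\end{definition}

\paragraph{Layer-by-layer proofs.} The original proof uses four lemmas, on the activations, the Jacobians between layers, the bias gradients and the weight gradients. It solves a recurrence for the activations around the fixed point $SB/(1-\alpha)$, where $B$ bounds the biases, and so must treat $\alpha=1$ separately. It then expands a sum of squares over the layers and estimates the cross terms. Related bounds are obtained by \citet{barczewski} with backpropagation, and by \citet{herrera} with coupled forward recursions. These arguments also give one term per layer. To extract the rates of the theorem from them, one must still solve for the activations, substitute, and estimate the sum.

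\paragraph{Comparison with a scalar model.} We use Cauchy's classical method of majorants, in which a computation is dominated by the same computation on nonnegative numbers. The product rule below is that of midpoint-radius interval arithmetic~\citep{rump}. For neural networks, the closest precedent is the ``deep relative trust'' lemma of \citet{bernstein}, a relative of Lemma~2 of \citet{neyshabur}. For ReLU networks without biases, it is essentially our inequality $\|\Delta f\|\leq\Delta P$. An optimal perturbation inequality with biases appears in \citet{gonon22}, and expansions into monomials indexed by paths are standard in work on path norms~\citep{gonon25}. What we add is the use of these ideas to organize the estimate by monomial instead of by layer. None of the cited results is needed in the proofs.

\paragraph{Contributions.}
\begin{enumerate}
\item We show that \textbf{the largest gradient is attained at width one} (Section~\ref{sec:compare}). One comparison replaces the four lemmas and proves optimality at the same time.
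\item We derive \textbf{one bound valid for every $\alpha$} (Section~\ref{sec:depth}), with no fixed point and no cross terms. The three regimes are read from it.
\item We recover \textbf{every bound of the formal theorem with an explicit constant} (Appendix~\ref{app:main}). The original $\BigO$ notation does not say what its constants depend on. We show that one must depend on $S$ and another on $SB$, while the others are absolute.
\end{enumerate}

\section{Comparison with a network of width one}\label{sec:compare}

The hypotheses are those of \citet{bethune}.

\begin{requirement}[Lipschitz loss]\label{req:loss}
For each label $y$, the map $\hat y\mapsto\Loss(\hat y,y)$ is $L$-Lipschitz.
\end{requirement}

\begin{requirement}[Bounded input and biases, centered activation]\label{req:bounded}
We have $\|x\|\leq X$, $\|b_t\|\leq B$ for all $t$, and $\sigma(0)=0$.
\end{requirement}

Fix $T,S,U,L,X,B$. Let $\Kopt$ be the supremum of $\|\nabla_\theta\Loss(f(\theta,x),y)\|$ over all networks, examples and losses that satisfy Definition~\ref{def:net} and both requirements, at points where the gradient exists. Appendix~\ref{app:kinks} shows that $\Kopt$ also bounds the output of backpropagation at the remaining points.

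Now run \eqref{eq:net} with scalar weights $u_t$, scalar biases $v_t$, input $X$ and activation $z\mapsto Sz$:
\begin{equation}\label{eq:scalar}
q_0=X,\qquad p_t=u_tq_{t-1}+v_t,\qquad q_t=Sp_t,\qquad P=p_{T+1}.
\end{equation}
The output $P$ is a polynomial in $(u,v)$. Let $\omega$ be the point where every $u_t=U$ and every $v_t=B$.

\begin{proposition}[Width one is the worst case]\label{prop:compare}
$\Kopt=L\|\nabla P(\omega)\|$.
\end{proposition}

\begin{proof}
Move $\theta$ by an arbitrary $\Delta\theta$, and move $\omega$ by $\Delta u_t=\|\Delta W_t\|_F$ and $\Delta v_t=\|\Delta b_t\|$, so that $\|\Delta\omega\|=\|\Delta\theta\|$. For any quantity in \eqref{eq:net} or \eqref{eq:scalar}, the plain symbol denotes its value before the move and $\Delta$ denotes its exact change. Write
\[
A\preceq a\quad\text{when}\quad \|A\|\leq a\ \text{ and }\ \|\Delta A\|\leq\Delta a.
\]
By construction $x\preceq X$, $W_t\preceq u_t$ and $b_t\preceq v_t$. Moreover, $A\preceq a$ and $C\preceq c$ imply
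\[
A+C\preceq a+c,\qquad \sigma(A)\preceq Sa,\qquad AC\preceq ac,
\]
whenever the left side is defined. The first rule is the triangle inequality. The second holds because $\sigma$ is $S$-Lipschitz and fixes $0$. The third holds because $\|AC\|\leq ac$ and
\[
\|\Delta(AC)\|=\|(\Delta A)C+A\,\Delta C+\Delta A\,\Delta C\|
\leq(\Delta a)c+a\,\Delta c+\Delta a\,\Delta c=\Delta(ac).
\]
Since \eqref{eq:net} and \eqref{eq:scalar} perform corresponding operations in the same order, induction gives $f\preceq P$. Hence
\[
|\Delta\Loss|\leq L\|\Delta f\|\leq L\,\Delta P\leq L\|\nabla P(\omega)\|\,\|\Delta\theta\|+o(\|\Delta\theta\|).
\]
Letting $\Delta\theta\to0$ along $\nabla_\theta\Loss$ gives $\Kopt\leq L\|\nabla P(\omega)\|$. Equality holds because \eqref{eq:scalar} at $\omega$, with the loss $\Loss(\hat y,y)=L\hat y$, is itself admissible.
\end{proof}

\begin{remark}[Per-layer bounds]
Moving only layer $t$ gives $\|\nabla_{(W_t,b_t)}\Loss\|\leq L\|\nabla_{(u_t,v_t)}P(\omega)\|$, which is the form used for per-layer privacy accounting.
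\end{remark}

\section{Depth analysis}\label{sec:depth}

It remains to differentiate a polynomial with $T+2$ terms.

\begin{theorem}[Gradient norm at depth $T$]\label{thm:main}
For every $\alpha>0$,
\begin{equation}\label{eq:main}
\Kopt\leq L\left(X\alpha^T\sqrt{T+1}+SB\sum_{m=1}^{T}\sqrt m\,\alpha^{m-1}+\Big(\sum_{m=0}^{T}\alpha^{2m}\Big)^{1/2}\right).
\end{equation}
In particular:

\medskip\noindent\textbf{1. Vanishing regime, $\alpha<1$.}\quad
$\displaystyle \Kopt\leq L\Big(X\alpha^T\sqrt{T+1}+\frac{SB}{(1-\alpha)^{3/2}}+\frac{1}{\sqrt{1-\alpha^2}}\Big)$.

\medskip\noindent\textbf{2. Exploding regime, $\alpha>1$.}\quad
$\displaystyle \Kopt\leq L\alpha^T\Big(X\sqrt{T+1}+\frac{SB\sqrt T}{\alpha-1}+\frac{\alpha}{\sqrt{\alpha^2-1}}\Big)$.

\medskip\noindent\textbf{3. Balanced regime, $\alpha=1$.}\quad
$\displaystyle \Kopt\leq L\Big(X\sqrt{T+1}+SB\,T^{3/2}+\sqrt{T+1}\Big)$.
\end{theorem}

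\begin{proof}
Let $\pi_m$ be the product of the last $m$ variables among $u_1,\dots,u_{T+1}$, with $\pi_0=1$. Multiplying out \eqref{eq:scalar} gives
\begin{equation}\label{eq:poly}
P=XS^T\pi_{T+1}+\sum_{m=0}^{T}S^m\pi_m\,v_{T+1-m}.
\end{equation}
At $\omega$, the gradient of $\pi_m$ has $m$ nonzero entries, all equal to $U^{m-1}$, so its norm is $\sqrt m\,U^{m-1}$. By the triangle inequality, the first two terms in the parentheses of \eqref{eq:main} together bound $\|\nabla_uP(\omega)\|$. The third term is the norm of $\nabla_vP(\omega)=(\alpha^T,\dots,\alpha,1)$. Proposition~\ref{prop:compare} now gives \eqref{eq:main}.

For $\alpha\geq1$, use $\sqrt m\leq\sqrt T$ and sum the geometric series. For $\alpha<1$, extend both sums to infinity and apply Cauchy--Schwarz to the first:
\[
\sum_{m\geq1}\sqrt m\,\alpha^{m-1}\leq\Big(\sum_{m\geq1}m\alpha^{m-1}\Big)^{1/2}\Big(\sum_{m\geq1}\alpha^{m-1}\Big)^{1/2}=(1-\alpha)^{-3/2}.\qedhere
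\]
\end{proof}

The proof explains the exponents. A signal that crosses $m$ weights contributes equally to $m$ coordinates of the gradient, which costs a factor $\sqrt m$. The input crosses all $T+1$ weights. The biases cross $0,1,\dots,T$ of them, and adding their contributions produces both $T^{3/2}$ and $(1-\alpha)^{-3/2}$.

\section{Limitations and future work}

The gain is in the proof and in the explicit constants. Since $\Kopt$ is attained, no bound that uses only $T,S,U,L,X,B$ can be smaller. Reducing the noise further requires information about the actual weights, activation or loss. Like the original theorem, Theorem~\ref{thm:main} concerns dense layers in exact arithmetic. The three comparison rules do not refer to the order of the layers, so they may also be useful for skip connections and shared weights, where $P$ is a different polynomial.

\appendix

\section{The theorem in its original form}\label{app:main}

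\subsection{Main result}

\citet{bethune} state that the gradient is uniformly bounded, and that its norm is $\BigO(LE_=)$, $\BigO(LE_>)$ or $\BigO(LE_<)$ according as $\alpha=1$, $\alpha>1$ or $\alpha<1$, where
\begin{align*}
E_=&=X+\sqrt T+SX\sqrt T+\sqrt{BX}\,ST+BST^{3/2},\\
E_>&=\frac{\alpha^T}{\alpha-1}\left(\sqrt T(\alpha X+SB)+\frac{\alpha(SB+\alpha)}{\sqrt{\alpha^2-1}}\right),\\
E_<&=\alpha^T\left(X\sqrt T+\frac1{1-\alpha^2}\left(\sqrt{\frac{XSB}{\alpha^T}}+\frac{SB}{\sqrt{1-\alpha}}\right)\right)+\frac1{(1-\alpha)^{3/2}}.
\end{align*}
They also list four special cases. All seven bounds follow from Theorem~\ref{thm:main}.

\begin{theorem}[The bounds of B\'ethune et al., with constants]\label{thm:original}
The supremum $\Kopt$ is finite, and
\begin{align}
\Kopt&\leq\sqrt2\,\max(1,1/S)\,LE_= &&\text{if }\alpha=1,\label{eq:eq}\\
\Kopt&\leq\sqrt2\,LE_> &&\text{if }\alpha>1,\label{eq:gt}\\
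\Kopt&\leq\max(\sqrt2,1+SB)\,LE_< &&\text{if }\alpha<1.\label{eq:lt}
\end{align}
In the special cases,
\[
\Kopt\leq\sqrt2\,L\times
\begin{cases}
\sqrt T+X\sqrt T+\sqrt{BX}\,T+BT^{3/2}&\text{if }\alpha=1,\ S=1,\\[2pt]
\sqrt T(1+X)&\text{if }\alpha=1,\ B=0,\\[2pt]
\frac{\alpha^{T+1}}{\alpha-1}\Big(\sqrt TX+\frac{\alpha}{\sqrt{\alpha^2-1}}\Big)&\text{if }\alpha>1,\ B=0,\\[2pt]
\alpha^TX\sqrt T+(1-\alpha)^{-3/2}&\text{if }\alpha<1,\ B=0.
\end{cases}
\]
\end{theorem}

\begin{proof}
Use $\sqrt{T+1}\leq\sqrt{2T}$ in Theorem~\ref{thm:main} and compare term by term. For $\alpha=1$ this gives \eqref{eq:eq} and the first two special cases. For \eqref{eq:gt}, also use $1\leq\alpha/(\alpha-1)$ on the first and third terms. For \eqref{eq:lt}, also use $(1-\alpha^2)^{-1/2}\leq(1-\alpha)^{-3/2}$. The last two special cases are \eqref{eq:gt} and \eqref{eq:lt} with $B=0$.
\end{proof}

\subsection{Tightness of the constants}

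All the constants above are independent of the depth, the widths, $X$, $U$ and $L$. The remaining dependence cannot be removed, so the general bounds for $\alpha=1$ and $\alpha<1$ would be false if read with absolute constants.

\begin{proposition}[Two constants are not absolute]
A constant in \eqref{eq:eq} that depends only on $S$ must be at least $1/S$. A constant in \eqref{eq:lt} that depends only on $S$ and $B$ must be at least $SB/\sqrt8$.
\end{proposition}

\begin{proof}
We use the equality in Proposition~\ref{prop:compare}. Take $\alpha=1$, $B=0$ and $X=\sqrt T$. By \eqref{eq:poly}, at $\omega$ every $\partial P/\partial u_t$ equals $X$ and every $\partial P/\partial v_t$ equals $1$. Thus $\Kopt=L(T+1)$, while $E_==2\sqrt T+ST$. The ratio $\Kopt/(LE_=)$ tends to $1/S$ as $T\to\infty$.

Next take $\alpha=1/2$ and fix $X,S,B$. At $\omega$ we have $\partial P/\partial u_{T+1}=q_T\geq SB$. Thus $\Kopt\geq LSB$ for every $T\geq1$, while $E_<\to\sqrt8$ as $T\to\infty$.
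\end{proof}

\begin{remark}[The informal statement]
The main text of \citet{bethune} summarizes the theorem for $D$ layers that share a Lipschitz constant $\kappa$, with activations counted as layers. Here this means $S=U=\kappa$ and $D=2T+1$. Their summary for $\kappa=1$ is the first special case of Theorem~\ref{thm:original}. Their summary $\BigO(L(\kappa^D(X+B)+1))$ for $\kappa<1$ holds with $\kappa,X,B$ fixed, since the first regime of Theorem~\ref{thm:main} is bounded in $T$. Their summary $\BigO(L\kappa^D(X+B+1))$ for $\kappa>1$ omits the factor $\sqrt T$ of their formal theorem. That factor is necessary: every $\partial P/\partial u_t$ is at least $X\alpha^T$ at $\omega$, so $\Kopt\geq LX\kappa^{D-1}\sqrt{T+1}$.
\end{remark}

\section{Points of non-differentiability}\label{app:kinks}

At a kink of ReLU, of GroupSort or of the loss, backpropagation selects a substitute for the missing derivative. Suppose that it uses a matrix $J_t$ with $\|J_t\|\leq S$ for the activation at $z_t$, and a vector $g$ with $\|g\|\leq L$ for the loss. Its output is then the true gradient at $\theta$ of $\langle g,\tilde f\rangle$, where $\tilde f$ is the network whose $t$-th activation is the affine map $z\mapsto h_t+J_t(z-z_t)$, with $h_t$ and $z_t$ frozen at their values for $\theta$.

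The proof of Proposition~\ref{prop:compare} uses only two facts about the activations, namely $\|h_t\|\leq S\|z_t\|$ and $\|\Delta h_t\|\leq S\|\Delta z_t\|$. The first holds for $\tilde f$ because its values at $\theta$ are those of $f$, and the second holds because $\|J_t\|\leq S$. Since $\langle g,\cdot\rangle$ is $L$-Lipschitz, the output of backpropagation has norm at most $L\|\nabla P(\omega)\|=\Kopt$.

\end{document}
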